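# Resolution limits for fiducial free-knot splines

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how close together the knots of a spline can be before fiducial inference about them breaks down. The setting is Gaussian regression with a positive design density, a fixed degree $p\ge1$, and $\kappa\ge2$ knots forming one interior cluster of fixed shape and width $\Delta\to0$. The fiducial distribution is that of Sonderegger and Hannig, with the averaged Jacobian and unrestricted parameters. In the local minimax sense, no method resolves the knots at width $n^{-1/\min(4\kappa-2,\,2p+1)}$. If $p\ge2\kappa-2$, the fiducial intervals are asymptotically exact and efficient at every width of larger order. For smaller $p$ this remains true when a polynomial attached to the cluster has real border rank $\kappa$. For almost every other shape there is a sharp threshold at an explicit multiple of $(\log n/n)^{1/(2p+1)}$. Between the minimax width and this threshold, the fiducial distribution places a knot at distance $n^{-o(1)}$ from the cluster. When $\kappa\le p+1$, maximum likelihood is still rate optimal at every fixed fraction of the threshold.

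**AMS 2000 subject classifications:** Primary 62F12, 62G08; secondary 62C20.

**Keywords and phrases:** free-knot splines, generalized fiducial inference, Bernstein-von Mises theorem, minimax lower bound, super-resolution.

## 1. Introduction

The knots of a regression spline are often read as thresholds at which a system changes its behavior. When several thresholds lie close together, the data may show clearly that something changes and say little about the individual knots. A method for knot inference should therefore be judged in part by how close the knots can be before it fails.

Consider $y=(x-t_1)_++(x-t_2)_++\epsilon$ with standard normal errors and $n$ equally spaced points in $[0,1]$. Let $t_1=1/2$ and $t_2-t_1=c(\log n/n)^{1/3}$. We show that for $c>2$ the fiducial intervals for both knots are asymptotically exact and efficient. For $c<2$ the fiducial distribution keeps one knot near $1/2$ and sends the other to distance $n^{-o(1)}$. Maximum likelihood finds both knots for every $c>0$.

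Sonderegger and Hannig [12] derived the fiducial distribution for free-knot splines and gave a Bernstein-von Mises theorem for degree $p\ge4$. Their simulations include clustered knots, but their theorem holds the true parameter fixed. Borgert and Hannig [6] extended the theorem to all $p\ge1$. They keep the knots a fixed distance apart and the knot coefficients away from zero.

Yu, Chatterjee and Xu [13] locate the change points of piecewise polynomials under a condition that in our notation reads $n\Delta^{2p+1}\ge C\log n$, and they prove lower bounds for a single change point. For $\kappa$ colliding point sources observed through band-limited data, Batenkov, Goldman and Yomdin [2] show that the critical noise level is $\Delta^{2\kappa-1}$. The same exponent governs finite mixtures [9]. Our moment coordinates come from this literature; see also [1].

In this paper we find how far the separation condition can be relaxed. Section 2 gives a lower bound for all methods. Section 3 shows that the fiducial distribution attains the bound for one class of clusters, and finds the exact logarithmic threshold for almost all the others. It also shows that joint normality, the conclusion of [6, 12], typically needs a much wider cluster than valid intervals do. Section 4 has concluding remarks, and Appendix A has the proofs.

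### 1.1. The fiducial distribution of a free-knot spline

Fix $p\ge1$ and $\kappa\ge2$, and let $\mathcal P_p$ be the polynomials of degree at most $p$. The model is

$$y_i=g_\theta(x_i)+\sigma\epsilon_i,\qquad g_\theta(x)=b(x)+\sum_{k=1}^\kappa a_k(x-t_k)_+^p,\qquad \epsilon_i\overset{iid}{\sim}N(0,1).\tag{1}$$

The parameter $\theta=(b,a,t)$ has dimension $d=p+1+2\kappa$. It ranges over all $b\in\mathcal P_p$, $a\in\mathbb R^\kappa$ and $0<t_1<\dots<t_\kappa<1$. The variance is unknown.

We identify a function with its vector of values at the design points. Let $\dot g_\theta$ be the $n\times d$ matrix of derivatives in $\theta$, with $(x)_+^0=1\{x>0\}$. For a matrix $A$ with $n$ rows put $\operatorname{vol}(A)=\sum_S|\det A_S|$, where $S$ runs over the sets of rows that make $A_S$ square.

Following Hannig [7], the construction in [12] multiplies the likelihood by the average of the Jacobians of all sets of $d+1$ observations. Singular sets contribute zero. The average is proportional to $\sigma^{-2}J(\theta)$, where $J(\theta)=\operatorname{vol}[\dot g_\theta,\ y-g_\theta]$. Integrating out $\sigma^2$ leaves the density

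$$r(\theta\mid y)\propto J(\theta)\,\mathrm{RSS}(\theta)^{-n/2},\qquad \mathrm{RSS}(\theta)=\|y-g_\theta\|^2.\tag{2}$$

We denote this distribution by $R_n$. It is the $\ell_\infty$ version of the generalized fiducial distribution in [8].

## 2. A lower bound for clustered knots

A *shape* is a pair $(a,u)$ with all $a_k\ne0$ and $u_1<\dots<u_\kappa$. We make two assumptions throughout.

**(A1)** The design points $x_1<\dots<x_n$ lie in $[0,1]$ and may depend on $n$. For a continuous positive density $f$ on $[0,1]$,
$$\#\{i:x_i\in I\}=(1+o(1))\,n\int_If$$
uniformly over intervals $I\subset[0,1]$ of length at least $(\log n)^{3/2}/n$.

**(A2)** The true variance $\sigma_0^2$ is fixed. For a fixed $\tau\in(0,1)$ and a fixed shape $(a^0,u^0)$, the true parameter is $\theta_0=(b_0,a^0,t_0)$ with
$$t_{0k}=\tau+\Delta u_k^0,\qquad \Delta=\Delta_n\to0.\tag{3}$$
Moreover $\liminf\lambda>0$, where
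$$s=\min\{2\kappa-1,\ p+\tfrac12\},\qquad \lambda^2=nf(\tau)\Delta^{2s}/\sigma_0^2.\tag{4}$$

Equally spaced designs satisfy A1. By Bernstein's inequality and a union bound, so does almost every sequence of independent draws from $f$.

Let $V_n=\sigma_0^2(\dot g_{\theta_0}^T\dot g_{\theta_0})^{-1}$ be the inverse Fisher information, and let $v_{nk}^2$ be its diagonal entry for $t_k$.

**Theorem 1.** *Assume A1-A2. Then $v_{nk}\asymp\Delta/\lambda$ for every $k$. Given any neighborhood of the true shape, there are $c>0$ and parameters $\theta_1=\theta_{1n}$, with the same $b_0,\tau,\Delta$ and with shapes in that neighborhood, such that*
$$\max_{j=0,1}P_{\theta_j}\left(|\tilde t_k-t_{jk}|\ge c\Delta/\lambda\right)\ge\tfrac14$$
*for all large $n$, every $k$ and every estimator $\tilde t_k$.*

An error smaller in order than the gaps between the knots therefore requires $\lambda\to\infty$, that is,
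$$\Delta\gg n^{-1/\min(4\kappa-2,\,2p+1)}.$$

## 3. Fiducial inference for clustered knots

Let $\hat\theta=\theta_0+\sigma_0^{-2}V_n\dot g_{\theta_0}^T(y-g_{\theta_0})$ be the usual efficient centering. Its law is exactly $N(\theta_0,V_n)$. We say that $R_n$ *resolves the cluster* if $\lambda\to\infty$ and, for every $k$,

$$\sup_x\left|R_n\left(t_k\le\hat t_k+xv_{nk}\right)-\Phi(x)\right|\overset{P}{\to}0.\tag{5}$$

The equal-tailed fiducial intervals then have asymptotically exact coverage. They also have the Cramér-Rao length, whose order is optimal by Theorem 1.

### 3.1. Rigid and regular shapes

On the scale of the cluster, the true spline and the polynomial that it adds to the right of the cluster are
$$G_0(u)=\sum_ka_k^0(u-u_k^0)_+^p,\qquad Q(u)=\sum_ka_k^0(u-u_k^0)^p.$$
Let $\Sigma_k\subset\mathcal P_p$ consist of the sums $\sum_{l\le k}c_l(u-v_l)^p$ with real $c_l,v_l$. Let $\rho$ be the least $k$ for which $Q$ lies in the closure of $\Sigma_k$. This is the real Waring border rank of $Q$; see [4] for real ranks. We call the shape *rigid* if $\rho=\kappa$. A rigid cluster cannot be imitated from the outside with fewer knots.

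The cost of an imitation with $k$ knots is
$$D_k=\inf\left\{\|G-G_0\|_{L^2(\mathbb R)}:\ G\text{ a spline of degree }p\text{ with at most }k\text{ simple knots}\right\}.$$
It is finite exactly when $Q\in\Sigma_k$, and Lemma 5 shows that it is positive for $k<\kappa$.

Define $\underline D_k$ in the same way, but allow multiple knots of total multiplicity at most $k$. At a knot $v$ of multiplicity $r\le p+1$, the adjacent pieces differ by a multiple of $(u-v)^{p+1-r}$. We call a nonrigid shape *regular* if $2\rho\ge p+1$, $Q\in\Sigma_\rho$, and $D_k=\underline D_k$ for all $k<\kappa$.

**Proposition 1.**

1. *If $p\ge2\kappa-2$, every shape is rigid.*
2. *If $\kappa\ge p+1$, no shape is rigid. If $p\le2\kappa-3$, no shape whose coefficients all have one sign is rigid.*
3. *Lebesgue almost every nonrigid shape is regular.*

### 3.2. The resolution threshold

**Theorem 2.** *Assume A1-A2. The fiducial distribution resolves the cluster if the shape is rigid and $\lambda\to\infty$. It does so for every shape if $\lambda^2/\log n\to\infty$.*

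For rigid shapes this matches Theorem 1 with no logarithmic loss. For regular shapes the logarithm is necessary, and the critical constant is

$$\gamma^*=\frac{2}{2p+1}\max_{\rho\le k<\kappa}\frac{\kappa-k}{D_k^2}\in(0,\infty).\tag{6}$$

**Theorem 3.** *Assume A1-A2, let the shape be regular, and let $\lambda^2/\log n\to\gamma\in[0,\infty)$.*

1. *If $\gamma>\gamma^*$, the fiducial distribution resolves the cluster.*
2. *If $\gamma<\gamma^*$, then for every $\delta>0$,*
$$R_n\Big(\max_k|t_k-\tau|>n^{-\delta}\Big)\overset{P}{\to}1.$$
3. *If $0<\gamma<\gamma^*$ and $M$ is a sufficiently large fixed integer, then with fiducial probability $1-o_P(1)$ the number of knots within $M\Delta$ of $\tau$ is a minimizer of*
$$F(k)=\frac{\gamma D_k^2}{2}+\frac{2k-p-1}{4p+2},\qquad \rho\le k\le\kappa.$$

In part 2, the equal-tailed interval for $t_1$ or for $t_\kappa$ extends farther than $n^{-\delta}$ from the cluster. Thus an arbitrarily small proportional change in $\Delta$ can move the fiducial error from $o(\Delta)$ to $n^{-o(1)}$.

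The two terms of $F$ have a simple meaning. Put
$$q_k=(2k-p-1)_+.$$
With $k$ knots in the cluster, $q_k$ independent tangent directions are supported inside it. The averaged Jacobian measures directions in $\ell_1$ and the likelihood measures them in $\ell_2$, so each such direction loses a factor $\Delta^{1/2}$. Moving a knot out of the cluster gains a factor $\Delta^{-1}$, which competes with the likelihood cost $\exp(-\lambda^2D_k^2/2)$. A related competition decides whether components merge or empty in overfitted mixtures [10].

When $\kappa\le p+1$, the data still determine the knots well below the fiducial threshold.

**Proposition 2.** *Assume A1-A2, $\kappa\le p+1$ and $\lambda^2/\log\log n\to\infty$. With probability tending to one a maximum likelihood estimator exists, and its knots satisfy $\tilde t_k-t_{0k}=O_P(\Delta/\lambda)$ for every $k$.*

The $\log\log n$ noise bound behind this proposition is due to Shen, Han and Han [11], who treat knots on an equally spaced design. We prove the version that we need. Taking $\kappa=p+1$ gives examples in every degree where maximum likelihood is rate optimal and the fiducial distribution fails.

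### 3.3. Joint normality

The theorems in [6, 12] approximate the joint fiducial law in total variation. For $\theta$ this property has its own threshold. Put $\omega_k=\prod_{l\ne k}(u_k^0-u_l^0)$ and consider the condition

$$\sum_k\frac{1}{a_k^0\omega_k^4}\sum_{l\ne k}\frac1{u_k^0-u_l^0}\ne0.\tag{7}$$

Almost every shape satisfies (7), because the coefficient of $1/a_1^0$ is nonzero.

**Theorem 4.** *Assume A1-A2.*

1. *If $n\Delta^{\min(8\kappa-6,\,4p)}\to\infty$, then $\|R_n-N(\hat\theta,V_n)\|_{TV}\to0$ in probability.*
2. *Suppose that $n\Delta^{\min(8\kappa-6,\,4p)}$ is bounded, that (7) holds, and that the hypotheses of Theorem 2 or Theorem 3(1) hold. Then the total variation distance from $R_n$ to the set of all normal laws is bounded away from zero in probability.*

The obstruction in part 2 is parameter-effects curvature in the sense of Bates and Watts [3]. It does not affect (5).

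### 3.4. Examples

*Two kinks.* Let $p=1$, $\kappa=2$, $a^0=(a,a)$ and $u^0=(0,1)$. The only one-knot spline at finite distance from $G_0$ is $2a(u-\frac12)_+$. The shape is regular, $D_1^2=a^2/12$, and $\gamma^*=8/a^2$. The critical separation is
$$\Delta=2\left(\frac{\sigma_0^2\log n}{a^2f(\tau)\,n}\right)^{1/3}.$$

*Three cubic knots.* Let $p=\kappa=3$ and $u^0=(-1,0,1)$. The coefficients $(1,1,1)$ give a nonrigid shape. The coefficients $(1,-3,1)$ give $Q=6u-u^3$, which has three simple real zeros. A nonzero element of $\Sigma_2$ has at most one distinct real zero, so this second shape is rigid.

*Three quartic knots.* The clustered simulation in [12] uses $p=4$ and $\kappa=3$. Four is the lowest degree at which every three-knot shape is rigid. Here the intervals are exact and efficient for $\Delta\gg n^{-1/9}$, while joint normality typically needs $\Delta\gg n^{-1/16}$.

## 4. Conclusions

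For a rigid cluster, fiducial intervals work down to the smallest separation that any method can handle, without knowledge of the location, width or shape of the cluster. For almost every other cluster the averaged Jacobian costs a logarithm, and the failure at the threshold is abrupt.

Our results are asymptotic and concern one cluster of fixed shape. Theorem 3 does not cover $\gamma=\gamma^*$ or the null set of shapes that are neither rigid nor regular. The competing fits in its proof have knot coefficients of order $n^{-1/2}$, so restricting the parameter space could change the threshold. We have not treated the Euclidean Jacobian of [8], which does not carry the factors $\Delta^{1/2}$.

## Appendix A: Proofs

### A.1. Conventions and elementary bounds

By rescaling the response we take $\sigma_0=1$. The positive constants $c,C$ do not depend on $n$ or $\theta$, and $n$ is always large. We write
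$$h=g_\theta-g_{\theta_0},\qquad L(\theta)=\langle\epsilon,h\rangle-\tfrac12\|h\|^2,\qquad q=q_\kappa,\qquad \ell_n=(\log n)^2/n.$$
Let $W(w)=[\tau-w,\tau+w]$, and let $N(w)$ count the knots of $\theta$ in $W(w)$. Put $w_0=\min(\tau,1-\tau)$ and $\mathcal T=\{0,1,t_{01},\dots,t_{0\kappa}\}$. Since $s\ge3/2$, A2 gives $\Delta\ge cn^{-1/3}$.

By A1, an interval $I$ holds at most $Cn(|I|+\ell_n)$ design points. Cutting $I$ into many equal parts also gives

$$\sum_{x_i\in I}P(x_i)^2=(1+o(1))\,n\int_IP^2f\ \asymp\ n|I|\sup_IP^2,\tag{8}$$

uniformly over $P\in\mathcal P_p$ and $I\subset[0,1]$ with $|I|\ge c\ell_n$.

Let $Z(I)$ be the largest value of $|\sum_{x_i\in I'}\epsilon_i|$ over subintervals $I'$ of $I$. By Lévy's inequality, $Z(I)/\sqrt{n|I|}$ has a uniformly sub-Gaussian tail when $|I|\ge\ell_n$. If $\psi$ has a bounded number of pieces in $\mathcal P_p$, summation by parts gives

$$\Big|\sum_{x_i\in I}\epsilon_i\psi(x_i)\Big|\le CZ(I)\sup_I|\psi|.\tag{9}$$

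**Lemma 1.** *Let $v_1<\dots<v_r$ lie in a fixed bounded interval $I$, with $r\le p+1$. Suppose that the coefficients of the polynomial $P=\sum_lc_l(\cdot-v_l)^p$ are bounded by $A$.*

*(a) On $I$ we have $|\sum_lc_l(\cdot-v_l)_+^p|\le CA$.*

*(b) If all $v_l\to v$ and $P$ converges, its limit is divisible by $(\cdot-v)^{p+1-r}$.*

*Consequently, if $w\ge\ell_n$ and $(x-w,x+w)\subset[0,1]$ contains at most $p+1$ knots of $h$, then*
$$|h(x)|\le C\|h\|/\sqrt{nw}.\tag{10}$$

*Proof.* Newton's interpolation formula gives
$$\sum_lc_l\psi(v_l)=\sum_{j<r}e_j\,[v_1,\dots,v_{j+1}]\psi,\qquad e_j=\sum_lc_l\prod_{i\le j}(v_l-v_i),$$
where brackets denote divided differences. Each $e_j$ is a bounded combination of the moments $\sum_lc_lv_l^i$ with $i\le p$. These are multiples of the coefficients of $P$, so $|e_j|\le CA$. The divided differences of $(x-\cdot)_+^p$ of order at most $p$ are bounded, which proves (a). Those of $(x-\cdot)^p$ of order $j$ tend to a multiple of $(x-v)^{p-j}$, which proves (b).

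For (10), choose a knot-free subinterval of length at least $w/(p+2)$ on each side of $x$. By (8), the two polynomial pieces of $h$ on these subintervals are bounded by $C\|h\|/\sqrt{nw}$ on all of $(x-w,x+w)$. Rescale to $w=1$ and apply (a) to their difference. □

### A.2. Moment coordinates and proof of Theorem 1

Fix a shape $(a^*,u^*)$ with $k\le\kappa$ knots. It will be either the true shape or a competitor. Put $m_j=\sum_la_lu_l^j$. The map $(a,u)\mapsto m=(m_0,\dots,m_{2k-1})$ has a nonsingular derivative at $(a^*,u^*)$, namely a confluent Vandermonde matrix with nonzero column factors. We may therefore parametrize the nearby shapes by $m$ in a small closed ball $U$ centered at $m^*$. Choose $M_0$ with all $|u_l|<M_0$ on $U$.

Write $G_m(u)=\sum_la_l(u-u_l)_+^p$ and $g(x)=b(x)+\Delta^pG_m((x-\tau)/\Delta)$. We use the coordinates
$$z=\sqrt n\,\Big(b-b_0,\ \big(\Delta^{s_j}(m_j-m_j^*)\big)_{j<2k}\Big),\qquad s_j=\min(j,p+\tfrac12).$$
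The matrix $\phi(m)=\sqrt n\,\partial g/\partial z$ has the columns $1,x,\dots,x^p$ and
$$\phi_j=\Delta^{p-s_j}H_j\big((x-\tau)/\Delta\big),\qquad H_j=\partial G_m/\partial m_j.$$
The $H_j$ are linearly independent, because they span the same space as the $2k$ functions $(u-u_l)_+^p$ and $(u-u_l)_+^{p-1}$. They vanish to the left of $-M_0$. To the right of $W(M_0\Delta)$,

$$g(x)-b(x)=\sum_{j\le p}\binom pj(-\Delta)^jm_j(x-\tau)^{p-j}.\tag{11}$$

It follows that there are two kinds of columns.

* For $j\le p$, the column $\phi_j$ is bounded, and it equals $\binom pj(-1)^j(x-\tau)_+^{p-j}+O(\Delta)$ outside $W(M_0\Delta)$. We call these columns and the monomials *wide*. Their $\ell_1$ norms are at most $Cn$.
* For $j>p$, the column $\phi_j$ vanishes outside $W(M_0\Delta)$ and has height $O(\Delta^{-1/2})$. We call these $q_k$ columns *narrow*. Their $\ell_1$ norms are at most $Cn\Delta^{1/2}$.

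**Lemma 2.** *If $U$ is small enough, the following hold uniformly in $m\in U$.*

*(a) The matrix $\Gamma_n=n^{-1}\phi(m^*)^T\phi(m^*)$ has a positive definite limit $\Gamma$, and $n^{-1}\|\phi(m)-\phi(m^*)\|^2\le C|m-m^*|+o(1)$.*

*(b) If $g^*$ is the spline at $z=0$, then $\|g-g^*\|\asymp|z|$.*

*(c) We have $\operatorname{vol}\phi(m)\asymp n^{p+1+2k}\Delta^{q_k/2}$.*

*(d) The vector $\xi_n(m)=n^{-1/2}\phi(m)^T\epsilon$ satisfies $\sup_U|\xi_n(m)|=O_P(1)$.*

*Proof.* By A1, the wide block of $\Gamma_n$ tends to the $L^2(f)$ Gram matrix of linearly independent functions. The narrow block tends to $(f(\tau)\int H_jH_{j'})$, and the mixed entries are $O(\Delta^{1/2})$. Each $H_j$ is bounded, and changes by $O(|m-m^*|)$ outside $k$ intervals of length $O(|m-m^*|)$. This proves (a). Part (b) follows from (a) and

$$g-g^*=n^{-1/2}\int_0^1\phi\big(m^*+\eta(m-m^*)\big)z\,d\eta.\tag{12}$$

The upper bound in (c) holds because $\operatorname{vol}$ is at most the product of the $\ell_1$ norms of the columns.

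For the lower bound, choose $q_k$ points $v_i$ that are not knots and at which the narrow $H_j$ form a nonsingular matrix. Choose $p+1+2k-q_k$ points of $(0,1)\setminus\{\tau\}$ at which the limits of the wide columns do so. Take one design point within $c\Delta$ of each $\tau+\Delta v_i$, and one within $c$ of each of the other points. The resulting matrix is block triangular, with absolute determinant at least $c\Delta^{-q_k/2}$. There are at least $cn^{p+1+2k}\Delta^{q_k}$ such choices.

Part (d) follows from (9), with $I=[0,1]$ for wide columns and $I=W(M_0\Delta)$ for narrow ones. □

Unless we say otherwise, the coordinates are now attached to the true shape, with moments $m^0$. We write $\xi_n=\xi_n(m^0)$, and let $\mathcal U$ be the set of $\theta$ covered by these coordinates. On $\mathcal U$, Lemma 2 and (12) give

$$|m-m^0|\le C|z|/\lambda,\qquad L(\theta)\le |z|\sup_U|\xi_n(m)|-c|z|^2.\tag{13}$$

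*Proof of Theorem 1.* Let $a_k'$ and $u_k'$ be derivatives with respect to $m_{2\kappa-1}$ at $m^0$. If $\psi$ is a polynomial of degree below $2\kappa$, then $\sum_l\{a_l'\psi(u_l^0)+a_l^0u_l'\psi'(u_l^0)\}$ is its coefficient of $u^{2\kappa-1}$. Applying this to $\psi_k=\prod_{l\ne k}(u-u_l^0)^2$ and to $(u-u_k^0)\psi_k$ gives

$$u_k'=\frac1{a_k^0\omega_k^2},\qquad a_k'=-\frac2{\omega_k^2}\sum_{l\ne k}\frac1{u_k^0-u_l^0}.\tag{14}$$

Since $u_k'\ne0$ and $s_j\le s_{2\kappa-1}=s$, the gradient $c_{nk}$ of $t_k$ at $z=0$ has norm of order $\Delta/\lambda$. Hence $v_{nk}^2=c_{nk}^T\Gamma_n^{-1}c_{nk}\asymp\Delta^2/\lambda^2$.

Define $\theta_1$ by setting the last coordinate of $z$ equal to a small constant $\eta$ and the others to zero. Because $\lambda$ is bounded below, its shape is as close to the true one as we wish. By (14), every knot moves by at least $c\eta\Delta/\lambda$. By Lemma 2(b), $\|h\|\le C\eta$, so for small $\eta$ the two laws of $y$ are within $1/2$ in total variation. No estimate is closer than half the displacement to both values of $t_k$. The two error probabilities therefore sum to at least $1/2$. □

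### A.3. The mass of the Jacobian

Put $K(\theta)=\operatorname{vol}(\dot g_\theta)$, and define the nonrandom measure $\nu(d\theta)=n^{-d/2}K(\theta)\,d\theta$.

Suppose that $\det(\dot g_\theta)_S\ne0$. We will use the following *counting property*: an interval that contains $k$ knots of $\theta$ contains at least $q_k$ points of $S$. Indeed, the $2k$ columns belonging to these knots vanish to their left. Requiring a combination of the columns to vanish to their right imposes at most $p+1$ conditions. With fewer than $q_k$ points in the interval, a nonzero combination would vanish on $S$.

As in the tail argument of [12], we integrate one determinant at a time. Once the positions of the knots among the points of $S$ are specified, the map $\theta\mapsto(h(x_i))_{i\in S}$ is polynomial of degree at most $p+1$. There are boundedly many such specifications. By Bézout's theorem, each value therefore has boundedly many nonsingular preimages, and the change of variables formula gives

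$$\nu(A)\le Cn^{-d/2}\sum_{|S|=d}\ \prod_{i\in S}\sup\left\{|h(x_i)|:\theta\in A,\ \det(\dot g_\theta)_S\ne0\right\}.\tag{15}$$

An empty supremum is zero. In particular,

$$\nu(\|h\|\le r)\le Cn^{d/2}r^d.\tag{16}$$

The next bound is much sharper, and it places no restriction on how the knots of $\theta$ collide.

**Lemma 3.** *For $\Delta\le w\le w'\le1$ and $k\le k'\le\kappa$,*
$$\nu\big(\|h\|\le r,\ N(w)\ge k,\ N(w')\ge k'\big)\le Cr^d(\log n)^{2d}\,w^{q_k/2}(w')^{(q_{k'}-q_k)/2}.$$

*Proof.* Consider a nonsingular set $S$. For $i\in S$, let $\delta_i$ be the distance from $x_i$ to the nearest point of $\mathcal T$ or other point of $S$. The open interval of radius $\delta_i$ about $x_i$ contains no true knot. By the counting property it contains at most $(p+2)/2\le p+1$ knots of $\theta$. We use (10) when $\delta_i\ge\ell_n$, and $|h(x_i)|\le r$ otherwise, to obtain
$$|h(x_i)|\le Cr(\log n)\{n(\delta_i+\ell_n)\}^{-1/2}.$$
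By (15), it remains to bound $n^{-d}\sum_S\prod_{i\in S}(\delta_i+\ell_n)^{-1/2}$.

By the counting property, the points of $S$ can be labeled so that they lie in intervals $I_1,\dots,I_d$, of which $q_k$ equal $W(w)$, another $q_{k'}-q_k$ equal $W(w')$, and the rest equal $[0,1]$. Draw an arrow from each point to a point that attains its distance $\delta_i$. There are boundedly many labeled arrow diagrams. Arrows within $S$ join adjacent points of the line, so every cycle has length two.

Fix a diagram, and let its points range freely over the design points in their intervals. Repeatedly sum out a point that receives no arrow, using
$$n^{-1}\sum_{x_i\in I}(|x_i-x|+\ell_n)^{-1/2}\le C|I|^{1/2}\qquad\text{for every }x.$$
Only disjoint cycles remain, and each contributes
$$n^{-2}\sum_{x_i\in I}\sum_{x_j\in I'}(|x_i-x_j|+\ell_n)^{-1}\le C\min(|I|,|I'|)\log n.$$
The total is at most $C(\log n)^{d/2}\prod_j|I_j|^{1/2}$. □

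We next compare the fiducial distribution with $\nu$. For a large constant $C_0$, set
$$B=\{\theta:\|h\|\le C_0\sqrt{\log n}\},\qquad \mu(A)=\int_{A\cap B}e^{L}\,d\nu.$$
Write $\mathrm{RSS}_0=\|\epsilon\|^2$, and take
$$\tilde r(\theta)=n^{-1-d/2}J(\theta)\{\mathrm{RSS}(\theta)/\mathrm{RSS}_0\}^{-n/2}$$
as the unnormalized version of (2).

**Lemma 4.** *Let $C_0$ be any sufficiently large constant. With probability tending to one, $J\asymp nK$ on $B$ and $\int_{B^c}\tilde r\le n^{-d}$. Uniformly on $B$,*
$$\{\mathrm{RSS}/\mathrm{RSS}_0\}^{-n/2}=(1+o_P(1))e^L.$$
*Thus, with probability tending to one, (2) is proper and $\tilde r\,d\theta$ is comparable to $\mu$ on $B$.*

*Proof.* Put $e=y-g_\theta$. Expansion along the last column gives $J\le\|e\|_1K\le\sqrt{n\,\mathrm{RSS}}\,K$. The Schur complement formula gives
$$(d+1)J\ge\sum_{S}|\det(\dot g_\theta)_S|\,\big\|e-\dot g_\theta(\dot g_\theta)_S^{-1}e_S\big\|_1,$$
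where the sum is over nonsingular sets of size $d$. Each vector inside the norm has the form $\epsilon+\psi$, where $\psi$ is piecewise in $\mathcal P_p$ with at most $2\kappa$ breakpoints.

Split the design into blocks of $p+2$ consecutive points. On each block fix a unit vector orthogonal to $\mathcal P_p$. The inner products of these vectors with $\epsilon$ are independent standard normal variables. With probability tending to one, at least $cn$ of them exceed one. At most $2\kappa$ blocks meet a breakpoint, so $\|\epsilon+\psi\|_1\ge cn$ for all such $\psi$ simultaneously. Hence $J\ge cnK$.

A union bound over the at most $n^2$ runs of consecutive design points bounds all projections of $\epsilon$ on polynomials over a run by $C\sqrt{\log n}$. Thus, with probability tending to one,
$$|\langle\epsilon,h\rangle|\le C\sqrt{\log n}\,\|h\|\qquad\text{for all }\theta.$$
The assertions about $B$ follow, because $|L|\le C\log n$ there, $\mathrm{RSS}=\mathrm{RSS}_0-2L$, and $\mathrm{RSS}_0=n+O_P(\sqrt n)$.

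Outside $B$ we have $\mathrm{RSS}/\mathrm{RSS}_0\ge1+\|h\|^2/(4n)$ if $C_0$ is large. By (16),
$$\int_{B^c}\tilde r\le C\int_{B^c}\Big(1+\frac{\|h\|^2}{4n}\Big)^{-(n-1)/2}d\nu\le Cn^{-C_0^2/32}\int\Big(1+\frac{\|h\|^2}{4n}\Big)^{-d}d\nu\le Cn^{d-C_0^2/32}.\quad\square$$

### A.4. Splines that are close to the truth

For an integer $M$, cut $W(M\Delta)$ into cells of length $\Delta/M$. Let $\Pi_M$ be the orthogonal projection on the vectors that lie in $\mathcal P_p$ on each cell and vanish elsewhere. Its rank is bounded for fixed $M$.

**Lemma 5.** *We have $D_k>0$ for $k<\kappa$. Suppose $p\le2\kappa-2$, and fix numbers $\beta_k<\underline D_k^2$ for $k<\kappa$. There is $c>0$ such that, for every sufficiently large $M$ and all $n\ge n(M)$,*
$$\|\Pi_Mh\|^2\ge\beta_k\lambda^2\ \text{ if }N(M\Delta)=k<\kappa,\qquad \|\Pi_Mh\|^2\ge c\lambda^2\ \text{ if }\theta\notin\mathcal U.$$

*Proof.* For a spline $G$, let $E_M(G)$ be the integral of $(G-G_0)^2$ over those cells of length $1/M$ in $[-M,M]$ that contain no knot of $G$ or $G_0$. When $p\le2\kappa-2$ we have $s=p+\frac12$. For $G(u)=\Delta^{-p}(g_\theta-b_0)(\tau+\Delta u)$, equation (8) then gives
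$$\|\Pi_Mh\|^2\ge(1-o(1))\lambda^2E_M(G)$$
uniformly in $\theta$.

Suppose that, along a sequence $M\to\infty$, splines $G_M$ have at most $k$ knots in $[-M,M]$ and $\limsup E_M(G_M)\le\beta<\infty$. Pass to a subsequence on which the number of these knots is constant and each converges in $[-\infty,\infty]$.

On a compact interval that avoids the finite limits and the true knots, $G_M$ is eventually a polynomial of bounded norm. Along a further subsequence, the pieces between consecutive limits therefore converge. By Lemma 1(b), the limit function $G$ has total knot multiplicity at most $k$. Fatou's lemma gives $\|G-G_0\|_{L^2}^2\le\beta$, so $\beta\ge\underline D_k^2$. This proves the first inequality.

If $\beta=0$, then $G=G_0$, and every true knot is a limit of knots of $G_M$. This is impossible for $k<\kappa$, so $D_k>0$. For $k=\kappa$, exactly one knot tends to each true knot. Its coefficient converges to the true one because the adjacent pieces converge. The shapes of $G_M$ thus converge to the true shape, which proves the second inequality. □

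**Lemma 6.** *For all $p$ and all $\theta\in B$,*
$$N\big(C\Delta(1+\|h\|/\lambda)^2\big)\ge\rho,$$
*and the width appearing here tends to zero uniformly on $B$. If $\theta\in B\setminus\mathcal U$, then $\|h\|\ge c\lambda$.*

*Proof.* The width tends to zero because $\Delta\log n/\lambda^2\to0$. This is clear when $\Delta\le(\log n)^{-2}$, and otherwise $\lambda^2\ge cn(\log n)^{-4s}$.

Let $2M_0\Delta\le w\le w_0$. Choose an interval of length $cw$ free of knots in each component of $W(w)\setminus W(w/2)$. Let $\tilde m_j=\sum_la_l\{(t_l-\tau)/\Delta\}^j$, summed over the knots of $\theta$ between the two intervals. The two corresponding pieces of $h$ differ by the polynomial (11) with $\tilde m_j-m_j^0$ in place of $m_j$. By (8) this difference is at most $C\|h\|/\sqrt{nw}$ on $W(w)$. Hence

$$|\tilde m_j-m_j^0|\le C\|h\|\,n^{-1/2}\Delta^{-j}w^{j-p-1/2},\qquad j\le p.\tag{17}$$

Suppose $p\le2\kappa-2$. The right side of (17) is at most $C(\|h\|/\lambda)(\Delta/w)^{1/2}$. Take $w=C'\Delta(1+\|h\|/\lambda)^2$ with $C'$ large. If $\rho\ge1$, then $Q$ is at positive distance from $\Sigma_{\rho-1}$, so $N(w)\ge\rho$. The last assertion follows from Lemma 5.

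Suppose $p\ge2\kappa-1$. Taking $w=w_0$ in (17) gives
$$|\tilde m_j-m_j^0|\le C\Delta^{2\kappa-1-j}\|h\|/\lambda,\qquad j<2\kappa.$$
For $j\le2\kappa-2$ this tends to zero uniformly on $B$. The Hankel matrix $(m_{i+j}^0)_{0\le i,j<\kappa}$ has determinant

$$\prod_ka_k^0\prod_{k<l}(u_k^0-u_l^0)^2\ne0.\tag{18}$$

So $(\tilde m_{i+j})$ has a bounded inverse, and all $\kappa$ knots must contribute to $\tilde m$.

The monic polynomial whose roots are the $(t_l-\tau)/\Delta$ has lower coefficients $c_j$ satisfying $\sum_{j<\kappa}\tilde m_{i+j}c_j=-\tilde m_{i+\kappa}$ for $i<\kappa$. Its coefficients, and hence its roots, are $O(1+\|h\|/\lambda)$. This proves the first assertion.

Finally, if $\|h\|\le c\lambda$ with $c$ small, then $\tilde m\in U$. A signed measure with at most $\kappa$ atoms is determined by its first $2\kappa$ moments, so $\theta\in\mathcal U$. □

### A.5. Proof of Theorem 2

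**Lemma 7.** *Suppose that $\lambda\to\infty$ and $\mu(\mathcal U^c)=o_P(\Delta^{q/2})$. Then $R_n(\mathcal U)\to1$ in probability, the fiducial law of $z$ is within $o_P(1)$ of $N(\Gamma_n^{-1}\xi_n,\Gamma_n^{-1})$ in total variation, and $R_n$ resolves the cluster.*

*Proof.* In the coordinates $z$, the measure $\tilde r\,d\theta$ has density $j(z)\{\mathrm{RSS}/\mathrm{RSS}_0\}^{-n/2}$, where
$$j(z)=n^{-1-d}\operatorname{vol}[\phi(m),\ \epsilon-h].$$
By Lemmas 2(c) and 4, $j(z)\asymp\Delta^{q/2}$ on $\mathcal U\cap B$ with probability tending to one.

Fix $z$. Then $m\to m^0$, and the corresponding $\theta$ eventually lies in $\mathcal U\cap B$. By Lemma 2(a) and the Cauchy-Schwarz inequality, moving from $0$ to $z$ changes each wide column by $o(n)$ and each narrow column by $o(n\Delta^{1/2})$ in $\ell_1$. The last column has $\ell_1$ norm $O_P(n)$ and changes by $O(\sqrt n)$. Since $\operatorname{vol}$ is a seminorm in each column, changing one column at a time shows that $j(z)/j(0)\to1$ in probability.

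Also $\|h-n^{-1/2}\phi(m^0)z\|\to0$ by (12), so
$$L=z^T\xi_n-\tfrac12z^T\Gamma_nz+o_P(1).$$
By (13), on events of probability arbitrarily close to one, the density on $\mathcal U\cap B$ divided by $j(0)$ is at most $C\exp(C|z|-c|z|^2)$. Fubini's theorem and dominated convergence show that its $L^1$ distance from $\exp(z^T\xi_n-\frac12z^T\Gamma_nz)$ is $o_P(1)$. The integral of the latter function is bounded below. The mass outside $\mathcal U\cap B$ is $o_P(j(0))$ by hypothesis and Lemma 4. Normalizing proves the first two claims.

Finally, $t_k-t_{0k}=c_{nk}^Tz+O(|z|^2\Delta/\lambda^2)$ and $\hat t_k-t_{0k}=c_{nk}^T\Gamma_n^{-1}\xi_n$. The remainder is $o(v_{nk})$ on bounded sets, which gives (5). □

*Proof of Theorem 2.* If $\lambda^2/\log n\to\infty$, then $B\subset\mathcal U$ by Lemma 6, and Lemma 7 applies.

Now let the shape be rigid and $\lambda\to\infty$. Proposition 1 gives $\kappa\le p$. By Lemma 6, all knots of $\theta\in B$ lie within $C\Delta(1+\|h\|)^2$ of $\tau$, and also within $o(1)$ of $\tau$. We claim that

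$$|h(x)|\le C\|h\|\{n(\Delta+|x-\tau|)\}^{-1/2},\qquad x\in[0,1],\ \theta\in B.\tag{19}$$

For $x\in W(w_0/2)$ and small $c$, the interval of radius $c(\Delta+|x-\tau|)$ about $x$ contains at most one true knot. It thus contains at most $p+1$ knots of $h$, and (10) applies. Every other $x$ lies in a polynomial piece of length at least $w_0/2$, and (8) applies.

Insert (19) into (15). For $r\ge1$ and $\|h\|\le r$, the counting property puts $q$ points of $S$ in $W(C\Delta r^2)$. Therefore

$$\nu(B\cap\{\|h\|\le r\})\le Cr^{d+q}\Delta^{q/2}.\tag{20}$$

To control the noise, put $Z_j=Z(W(2^j\Delta))/\sqrt{n2^j\Delta}$ for $j\ge0$. Since $EZ_j^2\le C$ and $\sum_j(1+j)^{-2}<\infty$, we have $\sup_jZ_j/(1+j)=O_P(1)$.

Let $j_h$ be the first index for which $W(2^j\Delta)$ contains all knots of $h$, so that $j_h\le C\log(2+\|h\|)$. By (9) and (19), the $j$th dyadic shell contributes at most $CZ_j\|h\|$ to $|\langle\epsilon,h\rangle|$. By (8) and (9), the two polynomial pieces outside $W(2^{j_h}\Delta)$ contribute at most $C\|h\|Z([0,1])/\sqrt n$. Hence, uniformly on $B$,
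$$|\langle\epsilon,h\rangle|\le O_P(1)\,\|h\|\log^2(2+\|h\|).$$

On $B\setminus\mathcal U$ we have $\|h\|\ge c\lambda\to\infty$. So $L\le-\|h\|^2/4$ there with probability tending to one, and (20) gives
$$\mu(\mathcal U^c)\le C\Delta^{q/2}\sum_{r\ge\lfloor c\lambda\rfloor}(r+1)^{d+q}e^{-r^2/4}=o(\Delta^{q/2}).$$
Lemma 7 completes the proof. □

### A.6. Proof of Theorem 3

By Proposition 1, $p\le2\kappa-3$. Thus $s=p+\frac12$ and $\Delta=n^{-1/(2p+1)+o(1)}$. Regularity gives $q_k=2k-p-1$ for $k\ge\rho$, so that
$$\Delta^{q_k/2}e^{-\lambda^2D_k^2/2}=n^{-F(k)+o(1)},\qquad F(k)-F(\kappa)=\frac{\gamma D_k^2}2-\frac{\kappa-k}{2p+1}.$$
Hence $\kappa$ is the unique minimizer of $F$ when $\gamma>\gamma^*$, and it is not a minimizer when $\gamma<\gamma^*$. Note that $F(\kappa)<d$. Below, $\eta>0$ is arbitrary, and bounds on $\mu$ hold with probability tending to one.

*Upper bounds.* Since $Ee^{L(\theta)}=1$, Markov's inequality gives

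$$\mu(A)=O_P(\nu(A\cap B))\tag{21}$$

for nonrandom $A$. Suppose now that $\gamma>0$ and that $\|\Pi_Mh\|^2\ge\beta\lambda^2>0$ on $A$. Split $L$ into the terms belonging to $\Pi_Mh$ and to $(I-\Pi_M)h$. Since $\|\Pi_M\epsilon\|=O_P(1)$, the first is at most $-\beta\lambda^2/2+O_P(\lambda)$, uniformly on $A$. The exponential of the second has mean one for each $\theta$. Therefore

$$\mu(A)\le\nu(A\cap B)\exp\{-\beta\lambda^2/2+O_P(\lambda)\}.\tag{22}$$

We combine (21) and (22) with Lemmas 3 and 5, using $\underline D_k=D_k$ and $D_k=\infty$ for $k<\rho$. For $\gamma>0$ and every sufficiently large $M$, this gives

$$\begin{aligned}
\mu(N(M\Delta)<\rho)&\le n^{-d},\\
\mu(N(M\Delta)=k)&\le n^{-F(k)+\eta},\qquad \rho\le k\le\kappa,\\
\mu(N(M\Delta)=\kappa,\ \theta\notin\mathcal U)&\le n^{-F(\kappa)-c}.
\end{aligned}\tag{23}$$

If $\gamma>\gamma^*$ and $\eta$ is small, (23) implies $\mu(\mathcal U^c)=o_P(\Delta^{q/2})$. Lemma 7 proves part 1.

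*A lower bound on the total mass.* Let $\gamma<\gamma^*$, and let $k<\kappa$ minimize $F$. Choose a spline $G^*$ with $k'\le k$ simple knots and nonzero knot coefficients whose distance from $G_0$ is as close to $D_k$ as we wish. The distance is finite, so $G^*=G_0$ outside a bounded interval, and $k'\ge\rho\ge1$. Use the coordinates of Section A.2 attached to the shape of $G^*$. By (8), the spline $g^*$ at $z=0$ satisfies
$$\|g^*-g_{\theta_0}\|^2=(1+o(1))\lambda^2\|G^*-G_0\|_{L^2}^2.$$

Let $A$ consist of the splines with $|z|\le c$ in these coordinates, plus $\kappa-k'$ further terms $n^{-1/2}\zeta_l(x-t_l)_+^p$. Here $\zeta_l\in[1,2]$, and the $t_l$ range over fixed, short, disjoint closed intervals in $(\tau,1)$. On $A$ we have $\|g_\theta-g^*\|\le C$. In particular $A\subset B$ if $C_0$ was chosen large enough.

After multiplication by $\sqrt n$, the new derivative columns are $(x-t_l)_+^p$ and $-p\zeta_l(x-t_l)_+^{p-1}$. They are bounded, and together with the limits of the wide columns they are linearly independent. The proof of Lemma 2(c) therefore applies with them counted as wide. It shows that $\nu$ has density at least $c\Delta^{q_{k'}/2}$ in the coordinates $(z,\zeta_l,t_l)$. Hence $\nu(A)\ge c\Delta^{q_k/2}$.

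Let $\bar h$ be the $\nu$-average of $h$ over $A$. It is nonrandom and has norm $O(\lambda)$. Jensen's inequality gives
$$\mu(A)\ge\nu(A)\exp\Big\{\langle\epsilon,\bar h\rangle-\tfrac12\sup_A\|h\|^2\Big\}.$$
Since $\langle\epsilon,\bar h\rangle=O_P(\lambda)=o_P(\log n)$, a suitable choice of $G^*$ yields

$$\mu(B)\ge n^{-\min F-\eta}.\tag{24}$$

*Comparison.* Part 3 follows from (23), (24) and Lemma 4 by taking $\eta$ small.

For part 2 we may assume $\delta<1/(2p+1)$. Put $A_\delta=\{N(n^{-\delta})=\kappa\}$. If $\gamma>0$, use (22) together with Lemma 3 for $w=M\Delta$, $w'=n^{-\delta}$ and $k'=\kappa$. This gives
$$\mu(A_\delta\cap\{N(M\Delta)=k\})\le n^{-F(k)-\delta(\kappa-k)+\eta},\qquad\rho\le k<\kappa.$$
The other values of $N(M\Delta)$ are covered by (23), since $\min F<F(\kappa)<d$. For small $\eta$, (24) shows that $\mu(A_\delta)/\mu(B)\to0$ in probability.

If $\gamma=0$, then $\min F=F(\rho)$. Lemma 6 gives $N(C\Delta\log n)\ge\rho$ on $B$. Lemma 3 and (21) then give $\mu(A_\delta)\le n^{-F(\rho)-\delta+\eta}$, and the same conclusion holds. In both cases Lemma 4 shows that $R_n(A_\delta)\to0$ in probability. □

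### A.7. Proof of Theorem 4

Put $\chi_n=(n\Delta^{4s-2})^{-1/2}$, and note that $4s-2=\min(8\kappa-6,4p)$. Let $\tilde z$ be the linearization of $z$ as a function of $\theta$ at $\theta_0$. This invertible affine map sends $N(\hat\theta,V_n)$ to $N(\Gamma_n^{-1}\xi_n,\Gamma_n^{-1})$.

The coordinates for $b$ and $m_0$ are already affine in $\theta$. For $j\ge1$, the coordinates $\tilde z_{(j)}$ and $z_{(j)}$ belonging to $m_j$ differ by $\sqrt n\Delta^{s_j}$ times a smooth function of $m$ that vanishes to second order at $m^0$. Since $1\le s_j\le s$, the difference $\tilde z-z$ and its derivative in $z$ are $O(\chi_n)$ on bounded sets.

In part 1 we have $\chi_n\to0$, and $s\ge3/2$ gives $\lambda^2\ge cn^{1/4}$. So Lemma 7 applies. The injective maps $z\mapsto\tilde z$ converge to the identity in $C^1$ on bounded sets, and a change of variables transfers the total variation approximation from $z$ to $\tilde z$.

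In part 2, the proofs of Theorems 2 and 3 show that Lemma 7 again applies. Because $m_1=\sum_ka_ku_k$,
$$\tilde z_{(1)}=z_{(1)}-\sqrt n\Delta\sum_k(a_k-a_k^0)(u_k-u_k^0)=z_{(1)}-\chi_n\{\Psi(z)+o(1)\},$$
uniformly on bounded sets, where $\Psi$ is a fixed quadratic form. Its coefficient of $z_{(2\kappa-1)}^2$ is $\sum_ka_k'u_k'$, which is nonzero by (7) and (14).

Consider the laws of $\beta z_{(1)}-\Psi(z)$ with $z\sim N(\zeta,\Gamma^{-1})$, as $(\beta,\zeta)$ ranges over a compact set. They are continuous and depend continuously on $(\beta,\zeta)$, so they form a compact set in the Kolmogorov metric. None is normal, because each has a moment generating function that is infinite somewhere. They are therefore at positive distance from the closed set of all normal laws, degenerate ones included.

Now $\chi_n^{-1}$ is bounded and $\Gamma_n^{-1}\xi_n$ is tight. Hence the fiducial law of the affine function $\tilde z_{(1)}/\chi_n$ of $\theta$ stays away from all normal laws in probability, and so does $R_n$. □

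### A.8. Proofs of the propositions

*Proof of Proposition 1.* Identify the polynomial $\sum_j\binom pj(-1)^jm_ju^{p-j}$ with the functional $\mathcal L$ on $\mathcal P_p$ that sends $v^j$ to $m_j$. Then $\Sigma_k$ consists of the combinations of $k$ point evaluations.

If $p\ge2\kappa-2$, the determinant of $(m_{i+j})_{0\le i,j<\kappa}$ is a continuous function on $\mathcal P_p$. It vanishes on $\Sigma_{\kappa-1}$, and by (18) it does not vanish at $Q$. This proves part 1.

Fix a monic polynomial $\pi$ of degree $p-1$ with distinct real roots. For a dense set of $\mathcal L$, the number $v_p=\mathcal L(v\pi)/\mathcal L(\pi)$ is defined and is not a root of $\pi$. Such an $\mathcal L$ annihilates $(v-v_p)\pi$, so it is a combination of the evaluations at the $p$ roots of that polynomial. Hence $\rho\le p$ always. If the coefficients have one sign, Gaussian quadrature with $\kappa-1$ nodes reproduces the moments through order $2\kappa-3$. This proves part 2.

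For part 3 we may assume $p\le2\kappa-3$. The map from shapes to $Q$ is then a submersion, so we may discard null sets of polynomials. The sets $\Sigma_k$ are semialgebraic by the Tarski-Seidenberg theorem. For a nonempty semialgebraic set, the closure minus the set has smaller dimension than the set [5, Chapter 2]. Also $\Sigma_k$ is null when $2k<p+1$. Thus almost every $Q$ satisfies $Q\in\Sigma_\rho$ and $2\rho\ge p+1$.

For each list of multiplicities $r_i\le p+1$ with sum below $\kappa$, define
$$\Lambda_\eta(v,c)=\sum_i\sum_{j<r_i}c_{ij}\,[v_i,v_i+\eta,\dots,v_i+j\eta]\,(u-\cdot)^p\in\mathcal P_p.$$
This is polynomial in $(\eta,v,c)$. By Sard's theorem, almost every $Q$ is a regular value of all the finitely many maps $\Lambda_0$.

Let $G$ be a spline with these multiplicities at finite distance from $G_0$. It equals $0$ far to the left and $Q$ far to the right. It is therefore given by the formula for $\Lambda_0(v,c)$ with truncated powers in place of powers, at a point where $\Lambda_0(v,c)=Q$.

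The implicit function theorem provides $(v_\eta,c_\eta)\to(v,c)$ with $\Lambda_\eta(v_\eta,c_\eta)=Q$ as $\eta\downarrow0$. The corresponding splines have at most $\sum_ir_i$ simple knots. They equal $G$ outside a fixed bounded interval, and they converge to $G$ boundedly almost everywhere inside it. Hence $D_k=\underline D_k$ for all $k<\kappa$. □

*Proof of Proposition 2.* Partition the design into cells as follows. Each point at distance less than $\ell_n$ from $\mathcal T$ is its own cell. The other cells are the connected components of
$$\{x\in[0,1]:w\le\operatorname{dist}(x,\mathcal T)<2w\},\qquad w=2^j\ell_n,\ j\ge0.$$
There are $O(\log^2n)$ cells. A cell at scale $w$ holds $O(nw)$ points. Since $\kappa\le p+1$, equation (10) gives $|h|\le C\|h\|/\sqrt{nw}$ on it.

Each polynomial piece of $h$ consists of a run of whole cells and at most two partial cells. The run contributes to $|\langle\epsilon,h\rangle|$ at most $\|h\|$ times the norm of the projection of $\epsilon$ on polynomials over that run. By (9), a part of a cell $I$ at scale $w$ contributes at most $C\|h\|Z(I)/\sqrt{nw}$. There are $O(\log^4n)$ such random factors, all with uniformly sub-Gaussian tails. Hence, uniformly in $\theta$,
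$$|\langle\epsilon,h\rangle|\le O_P\big(\sqrt{\log\log n}\big)\|h\|.$$

Every $\theta$ with $\mathrm{RSS}(\theta)\le\mathrm{RSS}_0$ has $L\ge0$, and therefore $\|h\|=O_P(\sqrt{\log\log n})=o_P(\lambda)$. By Lemma 6, all such $\theta$ lie in $\mathcal U$ with probability tending to one. By (13) they form a compact set on which $|z|=O_P(1)$. The residual sum of squares thus attains its minimum, and every minimizer satisfies $\tilde t_k-t_{0k}=O_P(\Delta/\lambda)$. □
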